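# Linear Surrogates and Their Limits on Geodesic Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the regret bounds of Euclidean online learning carry over to geodesically convex losses on Hadamard manifolds under gradient feedback. So far this has been settled one algorithm at a time, because curved spaces lack the linear surrogate losses behind most Euclidean methods. We construct exact linear surrogates in a Hilbert feature space. They give a proper, black-box reduction to online linear optimization that uses one gradient per round. On hyperbolic spaces of any dimension, it transfers dimension-free Euclidean guarantees with the gradient norms multiplied by $O(\sqrt\zeta)$, where $\zeta$ is the usual curvature constant, and this factor is optimal. On positive definite matrices, our surrogates have a dimension-free constant below the radius $\ln(3+2\sqrt2)$ and have none above it. Finally, no general transfer principle exists. We give a tracking problem whose regret is $O(\sqrt T)$ with one gradient per round in Euclidean and hyperbolic geometry. On positive definite matrices, and after an arbitrarily small perturbation of the hyperbolic metric, its regret is linear even with polynomially many queries per round.

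## 1 Introduction

Much of online convex optimization (OCO) rests on the inequality
$$f_t(x_t)-f_t(u)\le\langle\nabla f_t(x_t),x_t-u\rangle .$$
It replaces a convex loss by a linear surrogate. One gradient can then be shared by any number of experts, and algorithms for linear losses can be combined as black boxes.

On a Riemannian manifold the right-hand side becomes $-\langle\nabla f_t(x_t),\log_{x_t}u\rangle$, which is in general neither convex nor concave in $u$. Hu, Wang and Abernethy (2023) asked whether Euclidean results can nevertheless be carried over. They did so for several bounds on the dynamic regret
$$\text{D-Regret}_T=\sum_{t=1}^Tf_t(x_t)-\sum_{t=1}^Tf_t(u_t),$$
including $O(\sqrt{\zeta(1+P_T)T})$, where $P_T=\sum_{t\ge2}d(u_t,u_{t-1})$. Each bound has its own analysis and each expert queries its own gradient. They identify the lack of linear surrogates as the obstacle to sharing gradients.

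We address the question for all algorithms at once. The answer depends on the geometry in a way that $\zeta$ does not detect, as Table 1 shows.

**Table 1.** The cost of transferring Euclidean guarantees. $R$ is the radius of the domain.

| Geometry | Factor on the gradient norms | Result |
|---|---|---|
| Any fixed ball in a Hadamard manifold | finite, independent of $T$ | Theorem 1, Proposition 2 |
| Hyperbolic spaces and their products | $\Theta(\sqrt\zeta)$, uniformly in the dimension | Theorem 2 |
| Positive definite matrices, $R<\ln(3+2\sqrt2)$ | bounded uniformly in the dimension | Theorem 3 |
| Positive definite matrices, large $R$ | $e^{\Omega(\zeta)}$ for every deterministic method | Theorem 4(a) |
| Hadamard manifolds with bounded $\zeta$ | unbounded for every deterministic method | Theorem 4(b) |

The positive results come from factoring the squared distance through a Hilbert space, using different feature maps for the learner and the comparator. The Euclidean algorithm runs on the comparator's features, and its output is decoded by a Fréchet mean. The negative results use the fact that, on some manifolds, the barycenter of a known point and an unknown distribution is hard to predict.

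Our contributions are the following.

- We give a round-by-round reduction from Riemannian OCO to online linear optimization (OLO). It is proper and needs only the gradient at the played point.
- We determine its cost on hyperbolic space. The factor $\sqrt\zeta$ that Riemannian gradient descent pays for static regret suffices for the whole reduction.
- We find the exact radius at which dimension-free linearization breaks down on positive definite matrices.
- We prove an exponential separation in queries per round. A task that needs one gradient in flat space, and that $N$ separately queried experts solve on any Hadamard manifold, can require $N^{\Omega(1)}$ queries.

## 2 Preliminaries

**Online linear optimization.** An OLO algorithm on a closed convex subset $\mathcal K$ of a real Hilbert space $\mathcal H$ plays $w_t\in\mathcal K$ and then receives $\ell_t\in\mathcal H$. Its regret against $v_1,\dots,v_T$ is $\sum_t\langle\ell_t,w_t-v_t\rangle$. We call a guarantee *dimension-free* if it holds in every Hilbert space.

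**Riemannian manifolds.** Throughout, $\mathcal M$ is a smooth finite-dimensional Hadamard manifold, that is, complete, simply connected and of nonpositive sectional curvature. We write $\log_x$ for the inverse exponential map and $B(o,R)$ for an open ball. A function is geodesically convex (gsc-convex) if it is convex along geodesics. A subgradient $g$ of $f$ at $x$ satisfies $f(u)\ge f(x)+\langle g,\log_xu\rangle$. For curvature at least $\kappa\le0$ and diameter $D$, we put $\zeta=\sqrt{-\kappa}D\coth(\sqrt{-\kappa}D)$.

We use the following standard facts (Sturm, 2003; Bačák, 2014). The distance is jointly gsc-convex. The function $\frac12d(\cdot,u)^2$ is smooth and $1$-strongly gsc-convex, with gradient $-\log_xu$ at $x$. A probability measure $\mu$ on a compact gsc-convex set has a unique Fréchet mean $\arg\min_{x\in\mathcal M}\int d(x,u)^2d\mu(u)$, which lies in that set.

We write $\mathbb H^n$ for hyperbolic space of curvature $-1$. We write $\mathbb P_n$ for the real positive definite $n\times n$ matrices with distance $\|\log(X^{-1/2}UX^{-1/2})\|_F$. The curvature of $\mathbb P_n$ lies in $[-\frac12,0]$.

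## 3 Related Work

### 3.1 OCO in Euclidean Space

Zhang, Lu and Zhou (2018) obtain optimal dynamic regret and use linear surrogates to work with one gradient per round. Zhao et al. (2024) share gradients for problem-dependent bounds. Cutkosky and Orabona (2018) and Cutkosky (2020) develop black-box reductions for parameter-free, dynamic and strongly adaptive regret. The gradient correction in Algorithm 1 follows their treatment of constraints. The comparators in Section 7 are examples of the dynamical models of Hall and Willett (2013).

### 3.2 Online Learning and Lower Bounds on Riemannian Manifolds

Wang et al. (2021) analyze Riemannian online gradient descent (R-OGD), and Hu et al. (2023) treat dynamic and problem-dependent regret. Roux et al. (2025) obtain constrained optimistic bounds with implicit updates. Wang and Shi (2026) survey the area. These works analyze particular Riemannian algorithms. Martínez-Rubio (2022) reduces offline problems of constant curvature to Euclidean ones, with constants exponential in the hyperbolic radius.

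Kristály et al. (2016) show that the functions $\langle g,\log_x\cdot\rangle$ are all affine only on flat manifolds. Our surrogates are linear in a feature space, so there is no conflict.

Wu et al. (2026) and Criscitiello (2026) prove the offline lower bound $\Omega(\zeta/\epsilon^2)$ on hyperbolic space. We use it for the optimality part of Theorem 2. The losses in Theorem 4 are infimal convolutions over a convex set, a form also used by Wu et al.

### 3.3 Factorizations of the Distance

The kernel $\Gamma$ below is the quasilinearization of Berg and Nikolaev (2008). Hilbert factorizations of losses, decoded by weighted Fréchet means, are used in structured prediction (Ciliberto et al., 2016; Rudi et al., 2018; Marconi et al., 2020). Proposition 2 adapts the smoothness argument from that work. There the squared distance is the loss. Here we differentiate its factorization to linearize every gsc-convex loss, and the main issue is the size of the Lipschitz constants.

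Faraut and Harzallah (1974) show that $\ln\cosh d$ is a squared Hilbert distance on $\mathbb H^n$. The obstruction in Theorem 3 is in the spirit of Schoenberg (1942). Our rank-one test matrices in Theorems 3 and 4 were suggested by Lafforgue's (2008) proof of strong property (T).

## 4 Linear Surrogates on Manifolds

**Assumption 1.** The decision set $\mathcal N$ is compact and gsc-convex, has diameter at most $D$, and contains a point $o$. It lies in an open gsc-convex set $B$.

**Assumption 2.** Each $f_t$ is gsc-convex. After playing $x_t$, the learner receives a subgradient $g_t$ of $f_t$ at $x_t$, with $\|g_t\|\le G$.

Define
$$\Gamma(x,u)=\tfrac12\big(d(x,o)^2+d(u,o)^2-d(x,u)^2\big).$$
In Euclidean space this is $\langle x-o,u-o\rangle$.

**Definition 1.** A *$\Lambda$-factorization* of $F:B\times B\to\mathbb R$ is an identity $F(x,u)=\langle\Phi(x),\Psi(u)\rangle$ in a real Hilbert space $\mathcal H$, where $\Phi(o)=\Psi(o)=0$, the map $\Phi$ is $C^1$ and $\Lambda$-Lipschitz, and $\Psi$ is $1$-Lipschitz. A *$\Lambda$-linearization* of $B$ is a $\Lambda$-factorization of $\Gamma$. We write $\Lambda(B)$ for the infimum of such $\Lambda$.

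Direct sums show that a product of $\Lambda$-linearizable sets is $\Lambda$-linearizable. Given a linearization and $w\in\mathcal H$, put
$$\varphi_w(x)=\tfrac12d(x,o)^2-\langle\Phi(x),w\rangle .$$

> **Algorithm 1: Reduction to OLO.**
> **Data:** a linearization $(\Phi,\Psi)$ and an OLO algorithm $\mathcal A$ on a set $\mathcal K\supseteq\Psi(\mathcal N)$.
> For $t=1,\dots,T$:
> 1. Receive $w_t$ from $\mathcal A$.
> 2. Play a stationary point $x_t$ of $\varphi_{w_t}$ on $\mathcal N$. This means that $n_t=-\nabla\varphi_{w_t}(x_t)$ satisfies $\langle n_t,\log_{x_t}u\rangle\le0$ for all $u\in\mathcal N$.
> 3. Receive $g_t$. Put $\tilde g_t=g_t$ if $\langle g_t,n_t\rangle\ge0$, and $\tilde g_t=g_t-\langle g_t,n_t\rangle n_t/\|n_t\|^2$ otherwise.
> 4. Send $\ell_t=\Phi'(x_t)\tilde g_t$ to $\mathcal A$.

Step 2 is always possible, since any minimizer on $\mathcal N$ is stationary. Proofs for this section are in Appendix A.

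**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 with a $\Lambda$-linearization satisfies, for every $t$ and every $u\in\mathcal N$,*
$$f_t(x_t)-f_t(u)\le\langle\ell_t,w_t-\Psi(u)\rangle,\qquad\|\ell_t\|\le\Lambda\|g_t\|.$$

The inequality holds in each round, so it can be summed over any set of rounds against any comparator sequence. Since $\Psi$ is $1$-Lipschitz, we obtain the following.

**Corollary 1.** *Let $I\subseteq[T]$. Suppose that $\mathcal A$ guarantees*
$$\sum_{t\in I}\langle\ell_t,w_t-v_t\rangle\le\mathcal R_I\big((\|\ell_t\|)_t,\ (\|v_s-v_t\|)_{0\le s,t\le T}\big)$$
*for all $v_1,\dots,v_T\in\mathcal K$, where $v_0=0$ and $\mathcal R_I$ is nondecreasing in each argument. Then for all $u_1,\dots,u_T\in\mathcal N$, with $u_0=o$,*
$$\sum_{t\in I}\big(f_t(x_t)-f_t(u_t)\big)\le\mathcal R_I\big((\Lambda\|g_t\|)_t,\ (d(u_s,u_t))_{0\le s,t\le T}\big).$$

The smallest choice of $\mathcal K$ is the closed convex hull $\mathcal K_0$ of $\Psi(\mathcal N)$, which has diameter at most $D$. On it the surrogate is exact and optimism also transfers.

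**Proposition 1.** *Let $\mathcal K=\mathcal K_0$. Then $x_t$ is the Fréchet mean of any probability measure $\mu$ on $\mathcal N$ with $\int\Psi\,d\mu=w_t$, and*
$$-\langle g_t,\log_{x_t}u\rangle=\langle\ell_t,w_t-\Psi(u)\rangle\qquad(u\in\mathcal N).$$
*Suppose further that $w_t$ depends continuously on a hint $\hat\ell_t\in\mathcal H$, and that a continuous vector field $M_t$ on $\mathcal N$ is known before round $t$. Then the hint can be chosen so that $\|\ell_t-\hat\ell_t\|\le\Lambda\|g_t-M_t(x_t)\|$.*

**Proposition 2.** *Every ball $B$ in a Hadamard manifold has $\Lambda(B)<\infty$.*

On a fixed domain, therefore, Euclidean rates in $T$ always transfer. The rest of the paper concerns the constant.

## 5 Optimal Transfer on Hyperbolic Spaces

**Theorem 2.** *There is an absolute constant $C$ such that every ball of radius $R$ in every $\mathbb H^n$ has a $C\sqrt{1+R}$-linearization. Conversely, $\sup_n\Lambda(B_{\mathbb H^n}(o,R))\ge2^{-7}\sqrt{R\coth R}$.*

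**Proof sketch.** In the half-space model we write $d^2$ as an integral of Gaussian kernels over all length scales. The weight of a scale is, up to a harmless remainder, a sum of two logarithms. One depends on the height of $x$ and the other on the height of $u$. Moving a point changes its plain Gaussian features only at scales near its height, so that feature map is $O(1)$-Lipschitz. The features carrying a logarithm change at $O(R)$ orthogonal scales, so that map is $O(\sqrt R)$-Lipschitz. Each main term pairs one map of each kind. Appendix B has the details.

By scaling, with $R=2D$, we get $\Lambda=O(\sqrt\zeta)$ on every product of hyperbolic and Euclidean spaces. The constant does not depend on the dimensions or on the number of factors.

**Corollary 2.** *On such a product, under Assumptions 1 and 2, the following guarantees are achievable by proper algorithms with one gradient per round.*

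1. *With the algorithm of Zhang et al. (2018) as $\mathcal A$, we have $\text{D-Regret}_T=O\big(G\sqrt{\zeta T(D^2+DP_T)}\big)$.*
2. *With the algorithm of Cutkosky (2020) as $\mathcal A$, the dynamic regret on every interval $I$ is $\tilde O\big(G\sqrt{\zeta|I|(D^2+DP_I)}\big)$, where $P_I$ is the path length within $I$.*

**Remark 1.** Problem-dependent quantities transfer in the same way. For $C^1$ losses, suppose that $\nabla f_{t-1}$ is available as a field and take $M_t=\nabla f_{t-1}$, with $M_1=0$. Proposition 1 gives
$$\sum_t\|\ell_t-\hat\ell_t\|^2=O\big(\zeta(G^2+V_T)\big),\qquad V_T=\sum_{t\ge2}\sup_{x\in\mathcal N}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2 .$$
For losses that are nonnegative and $L$-smooth on $\mathcal M$, the inequality $\|\nabla f\|^2\le2Lf$ of Hu et al. gives $\sum_t\|\ell_t\|^2=O\big(\zeta L\sum_tf_t(x_t)\big)$.

**Remark 2.** The lower bound is not specific to our reduction. Its proof shows that no deterministic one-gradient method improves the order $\sqrt\zeta$ uniformly in the dimension, even for static regret.

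## 6 A Critical Radius on Positive Definite Matrices

Put $R_*=2\operatorname{arsinh}1=\ln(3+2\sqrt2)\approx1.763$.

**Theorem 3.** *Let $B_n$ be a ball of radius $R$ in $\mathbb P_n$. If $R<R_*$, then for every $n$,*
$$\Lambda(B_n)\le\frac{e^{2R}}{\big(1-\sinh^2(R/2)\big)^2}.$$
*If $R>R_*$, then $\Lambda(B_n)\to\infty$ as $n\to\infty$.*

**Proof sketch.** We expand $\Gamma$ in traces of powers of a product of two matrices. Both matrices have Frobenius norm at most $\sinh(R/2)$, so their tensor powers are summable features when $R<R_*$. In the other direction, $\Gamma$ restricted to rank-one perturbations of the identity is a function of an inner product of unit vectors. When $R>R_*$, this function has a singularity inside the unit disk, which rules out a dimension-free factorization. See Appendix C.

The second statement excludes only linearizations. The next section gives an obstruction that applies to all methods.

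## 7 Failure of Transfer on Manifolds

**The tracking problem.** Fix a closed ball $\bar B(o,R)\subset\mathcal M$ and a sequence $q_1,\dots,q_T$ in it, known in advance. The decision set is $\mathcal N=\bar B(o,R)^k\subset\mathcal M^k$, of diameter $D=2R\sqrt k$. The losses are gsc-convex and $G$-Lipschitz on $\mathcal M^k$. A comparator sequence is *admissible* if each of its $k$ blocks either is constant in time or equals $q_t$ in every round. The learner competes with all admissible sequences.

**Proposition 3.** *If $B(o,2R)\subset\mathcal M$ has a $\Lambda$-linearization, then regret $\Lambda GD\sqrt T$ is achievable with one gradient per round.*

The regret is thus at most $GD\sqrt T$ for $\mathcal M=\mathbb R^n$ and $O(GD\sqrt{(1+R)T})$ for $\mathcal M=\mathbb H^n$.

On any Hadamard manifold the problem can be solved as in Hu et al. (2023). One runs R-OGD for each of the $N=2^k$ choices of constant blocks, and combines these experts by Hedge and the Fréchet mean. This gives regret $O(GD\sqrt{(\zeta+k)T})$ with $N$ first-order queries per round. We show that a power of $N$ is necessary.

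A *$Q$-query learner* plays $x_t$ and then queries $f_t$ adaptively at up to $Q$ points, one of which is $x_t$. Plays and queries may lie outside $\mathcal N$. An answer may contain anything determined by the germ of $f_t$ at the point, such as the value, all subgradients and any higher derivatives.

**Theorem 4.** *In each of the following settings there are constants $c>0$ and $T_0$, independent of $T$ and $k$, such that the conclusion below holds for all $T\ge T_0$ and $k\ge1$.*

*(a) $\mathcal M=\mathbb P_{2T}$ and $R=5\sqrt2\ln T$.*

*(b) For any fixed $\eta\in(0,1)$, $\mathcal M$ is a suitable Hadamard manifold, depending on $T$, with curvature in $[-1-\eta,-1+\eta]$, and $R=2$.*

*There is a sequence $(q_t)$ for which every deterministic learner with $Q\le ce^{ck}$, and every randomized learner with $Q\le ce^{ck}/T$, has expected regret at least $cGDT$ on some fixed loss sequence against some admissible comparator. In (a), this remains true when $\mathcal M^k$ is regarded as the block-diagonal matrices in $\mathbb P_{2Tk}$ and the game is played on that larger manifold.*

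**Proof sketch.** The loss in round $t$ looks like the distance to one of two separated points, selected by a fresh random bit. We cut into it a narrow valley that leads from the selected point to the comparator. The selected point is approximately the barycenter of the comparator's distribution. By concentration over the $k$ blocks, a query is then exponentially unlikely to see the valley. It remains to find geometries in which these barycenters encode $T$ independent bits. Appendix D gives both constructions.

**Remark 3.** For deterministic learners with a constant number of queries, $k$ can be constant. In (a) we then have $\zeta=\Theta(\ln T)$, and the regret exceeds the Euclidean bound by a factor $\Omega(\sqrt T)=e^{\Omega(\zeta)}$. In (b) we have $\zeta=O(1)$, so no function of $\zeta$ bounds the loss.

For randomized learners with polynomially many queries, $k=O(\ln T)$ suffices and $\zeta$ is polylogarithmic in $T$. Hence no bound of the form $\operatorname{poly}(\zeta,\ln T)\,GD\,T^{1-\epsilon}$ with $\epsilon>0$ is possible in either setting.

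## 8 Conclusion

Under gradient feedback, dimension-free Euclidean regret bounds transfer to hyperbolic space through one reduction, at the optimal cost $\sqrt\zeta$. No comparable principle holds on large domains of positive definite matrices or under curvature bounds alone.

Some questions remain open. We count gradient queries and do not analyze running time, and our feature spaces are infinite-dimensional. On $\mathbb P_n$ with a fixed radius above $R_*$, a dimension-free transfer by other means is not excluded. Theorem 4 concerns local queries, so a general transfer principle may still hold when the entire loss function is revealed.

## Appendix A. Omitted Proof for Section 4

In all appendices we write
$$\Delta F(x,u)=F(x,u)-F(x,o)-F(o,u)+F(o,o).$$
This operator removes terms that depend on only one variable, and $\Gamma=-\Delta(\frac12d^2)$. We assemble factorizations with Lemma 4 of Appendix E.

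### A.1 Proof of Theorem 1

For every $w\in\mathcal H$, Definition 1 gives
$$\tfrac12d(x,u)^2-\tfrac12d(u,o)^2=\varphi_w(x)+\langle\Phi(x),w-\Psi(u)\rangle .\tag{1}$$
Take $w=w_t$ and differentiate at $x_t$ in a direction $g$:
$$-\langle g,\log_{x_t}u\rangle=-\langle g,n_t\rangle+\langle\Phi'(x_t)g,\,w_t-\Psi(u)\rangle .\tag{2}$$
By construction, $\tilde g_t=g_t+cn_t$ for some $c\ge0$. Also $\langle\tilde g_t,n_t\rangle\ge0$ and $\|\tilde g_t\|\le\|g_t\|$. Using convexity, then stationarity, then (2), we get
$$f_t(x_t)-f_t(u)\le-\langle g_t,\log_{x_t}u\rangle\le-\langle\tilde g_t,\log_{x_t}u\rangle\le\langle\ell_t,w_t-\Psi(u)\rangle .$$
The bound on $\|\ell_t\|$ follows from $\|\Phi'(x_t)\|\le\Lambda$. ∎

### A.2 Proof of Proposition 1

Since $\mathcal N$ is compact and $\Psi$ is continuous, each $w\in\mathcal K_0$ equals $\int\Psi\,d\mu$ for some probability measure $\mu$ on $\mathcal N$. Integrating (1) shows that $\varphi_w$ differs from $\frac12\int d(\cdot,u)^2d\mu(u)$ by a constant. Its only stationary point on $\mathcal N$ is therefore the Fréchet mean $x(w)$, where its gradient vanishes. Thus $n_t=0$, and (2) is the claimed identity.

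By strong convexity, for $w,w'\in\mathcal K_0$,
$$d(x(w),x(w'))\le\|\nabla\varphi_{w'}(x(w))\|=\|\Phi'(x(w))^*(w-w')\|\le\Lambda\|w-w'\|.$$
Write $w_t(\hat\ell)$ for the play of $\mathcal A$ given the hint $\hat\ell$. Then $z\mapsto x\big(w_t(\Phi'(z)M_t(z))\big)$ is a continuous self-map of $\mathcal N$. The set $\mathcal N$ is a retract of a closed geodesic ball, so Brouwer's theorem gives a fixed point $z$. With $\hat\ell_t=\Phi'(z)M_t(z)$ we have $x_t=z$ and $\ell_t-\hat\ell_t=\Phi'(x_t)(g_t-M_t(x_t))$. ∎

### A.3 Proof of Proposition 2

Identify $\mathcal M$ with $\mathbb R^n$ through $\log_o$, which is a $1$-Lipschitz diffeomorphism. The function $\Gamma$ is smooth, so its restriction to $B\times B$ has a smooth periodic extension. Hence $\Gamma(x,u)=\sum_{i,j}c_{ij}e_i(x)e_j(u)$ on $B\times B$, where the $e_i$ are real trigonometric functions and the coefficients decay faster than any power of the frequencies. Since $\Delta\Gamma=\Gamma$, Lemma 4 applies with the scalar features $\operatorname{sgn}(c_{ij})|c_{ij}|^{1/2}e_i$ and $|c_{ij}|^{1/2}e_j$. ∎

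## Appendix B. Omitted Proof for Section 5

### B.1 Proof of Theorem 2: Upper Bound

Use the half-space model $\mathbb R^{n-1}\times(0,\infty)$ with $o=(0,1)$. For $x=(a,y)$ and $u=(b,z)$,
$$2yz\cosh d(x,u)=|a-b|^2+y^2+z^2 .$$
The function $\ln y$ is $1$-Lipschitz, so $e^{-R}<y<e^R$ on $B=B(o,R)$. Below, $C$ denotes absolute constants.

**Step 1: an integral over scales.** Let $K(t)=\int_0^\infty e^{-t\cosh s}ds$ be the Bessel function $K_0$. It has the classical expansion
$$K(2\sqrt\xi)=\sum_{j\ge0}\frac{\xi^j}{(j!)^2}\Big(H_j-\gamma-\tfrac12\ln\xi\Big),\tag{3}$$
where $H_j$ is the harmonic number and $\gamma$ is Euler's constant. We have
$$\tfrac12d^2=\int_0^\infty\big(e^{-t}-e^{-t\cosh d}\big)K(t)\,\frac{dt}t .\tag{4}$$
Indeed, both sides vanish at $d=0$. Their derivatives with respect to $\cosh d$ agree because
$$\int_0^\infty e^{-t\cosh d}K(t)\,dt=\int_0^\infty\frac{ds}{\cosh d+\cosh s}=\int_1^\infty\frac{2\,dv}{(v+e^d)(v+e^{-d})}=\frac d{\sinh d}.$$

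For $\tau>0$, put $\alpha=\tau y^2$ and $\beta=\tau z^2$, and define
$$F_\tau(x,u)=e^{-\tau|a-b|^2}e^{-\alpha-\beta}K(2\sqrt{\alpha\beta}),\qquad J(r)=\int_{e^r}^\infty e^{-t}K(t)\,\frac{dt}t .$$
Substituting $t=2\tau yz$ in (4) gives
$$\tfrac12d(x,u)^2=\lim_{\delta\downarrow0}\Big[J(\ln2\delta+\ln y+\ln z)-\int_\delta^\infty F_\tau(x,u)\frac{d\tau}\tau\Big].$$
With $t=e^r$, we have $J''(r)=te^{-t}(K(t)-K'(t))$. By (3), this tends to $1$ as $r\to-\infty$. Applying $\Delta$ to the first term in the bracket therefore gives
$$\int_0^{\ln y}\!\!\int_0^{\ln z}J''(\ln2\delta+r+r')\,dr'dr\longrightarrow\ln y\,\ln z .$$
Hence
$$\Gamma(x,u)=-\ln y\,\ln z+\lim_{\delta\downarrow0}\int_\delta^\infty\Delta F_\tau(x,u)\frac{d\tau}\tau .\tag{5}$$
The first term has a $1$-factorization.

**Step 2: separating the heights.** The function
$$\omega(r)=e^{-r/2}\big(K(2e^{r/2})+\gamma+r/2\big)$$
is a Schwartz function. At $-\infty$ this follows from (3). At $+\infty$ it follows from the exponential decay of $K$ and its derivatives. So $\omega(r)=\int c(\nu)e^{i\nu r}d\nu$ with $\int(1+\nu^2)|c(\nu)|\,d\nu<\infty$. Define
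$$p(\alpha)=e^{-\alpha},\qquad q(\alpha)=-\tfrac12(\gamma+\ln\alpha)e^{-\alpha},\qquad h_\nu(\alpha)=\alpha^{1/2+i\nu}e^{-\alpha}.$$
Taking $r=\ln(\alpha\beta)$ yields
$$e^{-\alpha-\beta}K(2\sqrt{\alpha\beta})=q(\alpha)p(\beta)+p(\alpha)q(\beta)+\operatorname{Re}\int c(\nu)h_\nu(\alpha)h_\nu(\beta)\,d\nu .\tag{6}$$

**Step 3: features.** Let $\mathcal H_0$ be the complex $L^2$ space of a standard Gaussian vector $Z\in\mathbb R^{n-1}$, with the real inner product $\operatorname{Re}\mathbb E\,\bar fg$. For a smooth function $h:(0,\infty)\to\mathbb C$, put
$$E^h_\tau(x)=h(\tau y^2)\,e^{i\sqrt{2\tau}\langle a,Z\rangle}\in\mathcal H_0 .$$
Then
$$\langle E^h_\tau(x),E^{\tilde h}_\tau(u)\rangle=e^{-\tau|a-b|^2}\operatorname{Re}\big(\overline{h(\alpha)}\,\tilde h(\beta)\big).\tag{7}$$
A unit tangent vector at $x$ has the form $(yv,ys)$ with $|v|^2+s^2=1$. The derivative of $E^h_\tau$ along it is
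$$\big(2\alpha h'(\alpha)s+i\sqrt{2\alpha}\,h(\alpha)\langle v,Z\rangle\big)e^{i\sqrt{2\tau}\langle a,Z\rangle}.$$
Since $\mathbb EZ=0$, its squared norm is at most $\mathcal E_h(\alpha)=4|\alpha h'(\alpha)|^2+2\alpha|h(\alpha)|^2$. This bound does not involve $n$. Direct differentiation gives
$$\mathcal E_p\le C\alpha e^{-\alpha},\qquad\mathcal E_q\le Ce^{-\alpha},\qquad\mathcal E_{h_\nu}\le C(1+\nu^2)\alpha e^{-\alpha}.\tag{8}$$

**Step 4: summing over scales.** Put $\tau_0=e^{-2R}$. On $B$ we have $\tau\tau_0\le\alpha\le\tau/\tau_0$.

For the last term of (6), use the measure $|c(\nu)|\,d\nu\,d\tau/\tau$ and the features $(\overline{c(\nu)}/|c(\nu)|)E_\tau^{h_{-\nu}}$ and $E_\tau^{h_\nu}$. For each fixed $x$ we have $\int_0^\infty\alpha e^{-\alpha}d\tau/\tau=1$. By (7), (8) and Lemma 4, the contribution of this term to (5) has a $C$-factorization.

For the first two terms, put $\lambda(\tau)=\min\{1,\sqrt{\tau/\tau_0}\}$. Use the measure $d\tau/\tau$ and the features $\lambda^{1/2}E^q_\tau$ and $\lambda^{-1/2}E^p_\tau$, in the two possible orders. Splitting the integrals at $\tau_0$ gives
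$$\int_0^\infty\lambda e^{-\alpha}\frac{d\tau}\tau\le2+\int_{\tau_0^2}^\infty e^{-s}\frac{ds}s\le3+4R,$$
$$\int_0^\infty\lambda^{-1}\alpha e^{-\alpha}\frac{d\tau}\tau\le\int_0^{\tau_0}\sqrt{\tau/\tau_0}\,\frac{d\tau}\tau+1=3 .$$
By (7), (8) and Lemma 4, each of these two contributions has a $C\sqrt{1+R}$-factorization.

In all three cases, the domination hypothesis of Lemma 4 follows from $e^{-\alpha}\le e^{-\tau\tau_0}$ and $\alpha\le\tau/\tau_0$. In particular, the integral in (5) converges absolutely. Adding the four factorizations proves the upper bound. ∎

### B.2 Proof of Theorem 2: Lower Bound

We use Theorem 1.1 of Criscitiello (2026), in the following form. Let $r,G>0$, $\zeta_r=r\coth r$ and $0<\epsilon\le2^{-9}$, and suppose that $T=2^{-16}\zeta_r/\epsilon^2$ is an integer. For every deterministic first-order algorithm on $\mathbb H^{2T}$, there are a $G$-Lipschitz gsc-convex function $f$, minimized in $\bar B(o,r)$, and a subgradient oracle such that each of the first $T$ queries has error at least $2\epsilon Gr$.

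Take an integer $T\ge4\zeta_r$, put $\epsilon=2^{-8}\sqrt{\zeta_r/T}$, and let $f_t=f$. Then every deterministic one-gradient learner has worst-case static regret at least $2^{-7}Gr\sqrt{\zeta_rT}$.

Now let $r<R$ and suppose that $B(o,R)\subset\mathbb H^{2T}$ has a $\Lambda$-linearization. Run Algorithm 1 on $\mathcal N=\bar B(o,r)$, with $\mathcal A$ being projected gradient descent started at $0$. Its static regret is at most $\Lambda Gr\sqrt T$. Hence $\Lambda\ge2^{-7}\sqrt{\zeta_r}$, and we let $r\uparrow R$. ∎

## Appendix C. Omitted Proof for Section 6

Since $\mathbb P_n$ is homogeneous, we take $o=I$.

### C.1 Proof of Theorem 3 for $R<R_*$

For $\lambda>0$,
$$\tfrac12\ln^2\lambda=\int_0^1\frac{\ln(1-\theta+\theta\lambda)-\theta\ln\lambda}{\theta(1-\theta)}\,d\theta .$$
Both sides vanish at $\lambda=1$, and the derivative of the right side with respect to $\ln\lambda$ is $\int_0^1\frac{\lambda-1}{1-\theta+\theta\lambda}d\theta=\ln\lambda$. Summing over the eigenvalues of $X^{-1}U$ gives
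$$\tfrac12d(X,U)^2=\int_0^1\frac{\ln\det((1-\theta)X+\theta U)-(1-\theta)\ln\det X-\theta\ln\det U}{\theta(1-\theta)}\,d\theta .$$
Put $S_\theta(U)=(1-\theta)I+\theta U$ and $Z_\theta(U)=\sqrt{\theta(1-\theta)}\,(U-I)S_\theta(U)^{-1}$. Multiplying out shows that
$$(1-\theta)X+\theta U=S_{1-\theta}(X)\big[I-Z_{1-\theta}(X)Z_\theta(U)\big]S_\theta(U).$$
Since $Z_\theta(I)=0$, it follows that
$$\Gamma(X,U)=-\int_0^1\ln\det\big(I-Z_{1-\theta}(X)Z_\theta(U)\big)\frac{d\theta}{\theta(1-\theta)}.\tag{9}$$

Let $\lambda$ be an eigenvalue of $U$. By the AM–GM inequality, the corresponding eigenvalue of $Z_\theta(U)$ has modulus at most $|\lambda-1|/(2\sqrt\lambda)=\sinh(|\ln\lambda|/2)$. The function $r\mapsto\sinh^2(\sqrt r/2)$ is superadditive, because its power series has nonnegative coefficients and no constant term. Therefore, on $B_n$,
$$\|Z_\theta(U)\|_F\le s:=\sinh(R/2)<1 .$$

The derivative of $Z_\theta$ in a direction $V$ is $\sqrt{\theta(1-\theta)}\,S_\theta^{-1}VS_\theta^{-1}$. If $V$ is a unit tangent vector, meaning $\|U^{-1/2}VU^{-1/2}\|_F=1$, its Frobenius norm is at most
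$$\sqrt{\theta(1-\theta)}\,\max_\lambda\frac\lambda{(1-\theta+\theta\lambda)^2}\le\sqrt{\theta(1-\theta)}\,e^R .$$
Thus the derivative of the tensor power $Z_\theta^{\otimes j}$ has norm at most $js^{j-1}\sqrt{\theta(1-\theta)}\,e^R$.

Now expand (9) using $-\ln\det(I-AA')=\sum_{j\ge1}\frac1j\operatorname{tr}\big((AA')^j\big)$. Writing the trace in coordinates gives $\operatorname{tr}\big((AA')^j\big)=\langle\Pi_jA^{\otimes j},A'^{\otimes j}\rangle$. Here $\Pi_j$ permutes the $2j$ tensor indices and is an isometry.

Apply Lemma 4 to the features $\Pi_jZ_{1-\theta}^{\otimes j}$ and $Z_\theta^{\otimes j}$, with the measure $d\theta/(j\theta(1-\theta))$ on pairs $(j,\theta)$. Both $a^2$ and $b^2$ in that lemma can be taken equal to
$$e^{2R}\sum_{j\ge1}js^{2j-2}=\frac{e^{2R}}{(1-s^2)^2}.\qquad∎$$

### C.2 Proof of Theorem 3 for $R>R_*$

Choose $r\in(R_*,R)$, so that $s=\sinh(r/2)>1$. For unit vectors $v,w$, let $X_v=\exp(rvv^\top)$ and $U_w=\exp(-rww^\top)$. Both are at distance $r$ from $I$.

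The matrix $X_v^{-1}U_w$ is the identity on the orthogonal complement of a plane containing $v$ and $w$. On that plane it has determinant $e^{-2r}$ and trace $2e^{-r}+(1-e^{-r})^2\langle v,w\rangle^2$. Its two eigenvalues there are $e^{-r\pm\rho}$, where $\cosh\rho=1+2s^2\langle v,w\rangle^2$. Hence $d(X_v,U_w)^2=2r^2+2\rho^2$, and
$$\Gamma(X_v,U_w)=\psi(\langle v,w\rangle),\qquad\psi(\delta)=-4\operatorname{arsinh}^2(s\delta).$$

Take a $\Lambda$-linearization, and let $v,w$ be independent and uniform on $\{\pm n^{-1/2}\}^n$. For $S\subseteq[n]$, let $\chi_S$ be the Walsh character. Let $\hat\Phi_S$ and $\hat\Psi_S$ be the Walsh coefficients of $v\mapsto\Phi(X_v)$ and $w\mapsto\Psi(U_w)$. Then
$$c_S:=\mathbb E\,\chi_S(v)\chi_S(w)\psi(\langle v,w\rangle)=\langle\hat\Phi_S,\hat\Psi_S\rangle .$$
By Cauchy–Schwarz and Parseval, $\sum_S|c_S|\le\Lambda r^2$.

On the other hand, $c_S=\mathbb E\big[\psi(\frac1n\sum_i\xi_i)\prod_{i\in S}\xi_i\big]$ for independent signs $\xi_i$. If $|S|=j$, applying the fundamental theorem of calculus in each coordinate of $S$ gives $c_S=n^{-j}\mathbb E\,\psi^{(j)}(Y_n)$. Here $Y_n$ is the average of $n-j$ signs and $j$ uniform variables on $[-1,1]$, all independent. For fixed $j$, we have $Y_n\to0$ in probability, so $\sum_{|S|=j}|c_S|\to|\psi^{(j)}(0)|/j!$. By Fatou's lemma,
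$$r^2\liminf_{n\to\infty}\Lambda(B_n)\ge\sum_{j\ge0}\frac{|\psi^{(j)}(0)|}{j!}.$$
The Taylor series of $\psi$ has radius of convergence $1/s<1$, because $\psi'$ is unbounded as $\delta\to i/s$. So the sum is infinite. ∎

## Appendix D. Omitted Proof for Section 7

### D.1 Proof of Proposition 3

Use the product linearization, and let $\mathcal K$ be the product of $k$ closed balls of radius $R$ about $0$ in $\mathcal H$. In block $i$, let $\mathcal A$ play
$$w_t^i=\lambda_t^iy_t^i+(1-\lambda_t^i)\Psi(q_t),\qquad\|y_t^i\|\le R,\quad\lambda_t\in[0,1]^k .$$
An admissible comparator has features $v_t^i=s_i\Psi(p_i)+(1-s_i)\Psi(q_t)$ for some $s\in\{0,1\}^k$ and fixed points $p_i$. Hence
$$\langle\ell_t,w_t-v_t\rangle=\sum_i(\lambda_t^i-s_i)\langle\ell_t^i,y_t^i-\Psi(q_t)\rangle+\sum_is_i\langle\ell_t^i,y_t^i-\Psi(p_i)\rangle .$$

Update $\lambda_t$ by projected gradient descent on the first sum, starting at the center of the cube. The gradients have norm at most $2R\Lambda G$ and the initial distance to $s$ is $\sqrt k/2$. So the first sum totals at most $R\Lambda G\sqrt{kT}$ over all rounds.

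Update each $y_t^i$ by projected gradient descent from $0$, with gradient $\ell_t^i$ and a common step size $\eta$. The second sum totals at most $kR^2/(2\eta)+\eta\Lambda^2G^2T/2$, which equals $R\Lambda G\sqrt{kT}$ for the best $\eta$. Theorem 1 completes the proof. ∎

### D.2 Proof of Theorem 4

**Definition 2.** The ball $\bar B(o,R)$ is *$(\epsilon,T)$-shattered* if it contains points $q_t,m_t^0,m_t^1$ for $t\in[T]$, and carries finitely supported probability measures $\nu_\sigma$ for $\sigma\in\{0,1\}^T$, such that for all $t$ and $\sigma$:

1. $d(m_t^0,m_t^1)\ge2\epsilon R$;
2. $\|\log_mq_t+\mathbb E_{p\sim\nu_\sigma}\log_mp\|\le\epsilon R/2$, where $m=m_t^{\sigma_t}$.

Theorem 4 follows from the next three lemmas, with $c=\epsilon^2/128$.

**Lemma 1.** *Suppose that $\bar B(o,R)$ is $(\epsilon,T)$-shattered, and put $Q_0=\frac\epsilon8e^{\epsilon^2k/128}$. Every deterministic learner with $Q\le Q_0$, and every randomized learner with $QT\le Q_0$, has expected regret at least $\epsilon GDT/8$ on some fixed instance of the tracking problem. This also holds when the game is played on a Hadamard manifold containing $\mathcal M^k$ as a totally geodesic submanifold.*

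**Proof.** By scaling the losses, take $G=1$. Put $h=\epsilon D/4=\epsilon R\sqrt k/2$.

*The instance.* Draw $\sigma$ uniformly. Given $\sigma$, draw $p_1,\dots,p_k\sim\nu_\sigma$ and fair bits $s_1,\dots,s_k$, all independently. Let $u_t^i=p_i$ if $s_i=1$, and $u_t^i=q_t$ otherwise. This comparator is admissible.

Let $a_t=(m_t^{\sigma_t},\dots,m_t^{\sigma_t})$ and $V_t=\log_{a_t}u_t$. Let $\gamma_t:[0,1]\to\mathcal M^k$ be the geodesic from $a_t$ to $u_t$. Define
$$F_t(z)=\max\{h,\ d(z,a_t)\},\qquad f_t(z)=\max\Big\{h,\ \min_{r\in[0,1]}\big[d(z,\gamma_t(r))+hr\big]\Big\}.$$
The bracket is jointly convex in $(z,r)$, so its minimum over $r$ is gsc-convex. Both functions are therefore gsc-convex and $1$-Lipschitz. They satisfy $h\le f_t\le F_t$, $f_t(u_t)=h$ and $F_t(u_t)\le D$.

*Where the two losses agree.* Call $z$ *revealing* in round $t$ if $z\ne a_t$ and $\langle v,V_t\rangle\ge h$, where $v$ is the unit direction from $a_t$ to $z$. We claim that $f_t=F_t$ near every point that is not revealing.

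Near $a_t$, both functions equal $h$. At any other such point, $\langle v,V_t\rangle<h$, and this is an open condition. The convex function $r\mapsto d(z,\gamma_t(r))+hr$ then has derivative $h-\langle v,V_t\rangle>0$ at $r=0$. Its minimum is therefore $d(z,a_t)$, which proves the claim.

*Revealing points are rare.* Fix $\sigma$ and $z\ne a_t$. Let $v^i$ be the component of $v$ tangent to block $i$, so that $\sum_i\|v^i\|^2\le1$. The blocks $V_t^i$ are independent and have norm at most $2R$. By condition 2, their means have norm at most $\epsilon R/4$. Thus $\mathbb E\langle v,V_t\rangle\le\epsilon R\sqrt k/4=h/2$, and Hoeffding's inequality gives
$$\Pr(z\text{ is revealing}\mid\sigma)\le\exp\Big(-\frac{2(h/2)^2}{16R^2}\Big)=e^{-\epsilon^2k/128}.$$

*The reference run.* Run the learner on $F_1,\dots,F_T$. This run depends only on $\sigma$ and the learner's coins. Let $E_t$ be the event that one of its queries in round $t$ is revealing. Then $\Pr(E_t)\le Qe^{-\epsilon^2k/128}$.

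The play $x_t$ of this run is independent of $\sigma_t$. The two possible values of $a_t$ are at a distance between $4h$ and $D$. By the triangle inequality, $L_t=\min\{D,F_t(x_t)\}$ satisfies $\mathbb EL_t\ge2h$.

*Deterministic learners.* In round $t$, use the loss $F_t$ if $E_t$ occurs and $f_t$ otherwise. Every answer agrees with the reference run, so the two runs coincide. The regret in round $t$ is at least $L_t-h-D\mathbf 1_{E_t}$. Its expectation is at least $h-\epsilon D/8=\epsilon D/8$.

*Randomized learners.* Use the losses $f_t$, which do not depend on the coins. Outside $E=\bigcup_tE_t$, the run coincides with the reference run. On $E$, the regret of each round is nonnegative, because $u_t$ minimizes $f_t$. In both cases the regret in round $t$ is at least $L_t-h-D\mathbf 1_E$. Since $\Pr(E)\le\epsilon/8$, its expectation is again at least $\epsilon D/8$.

In either case, some realization of $(\sigma,p,s)$ gives the required instance. ∎

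**Lemma 2.** *For all sufficiently large $T$, the ball of radius $R=5\sqrt2\ln T$ about $I$ in $\mathbb P_{2T}$ is $(1/20,T)$-shattered.*

**Proof.** Put $\lambda=\ln T$. Index the standard basis as $e_{t,b}$, with $t\in[T]$ and $b\in\{0,1\}$, and let $P_{t,b}=e_{t,b}e_{t,b}^\top$. Define
$$q_t=\exp\big(-5\lambda(P_{t,0}+P_{t,1})\big),\qquad m_t^b=\exp\big(-2\lambda P_{t,b}-\tfrac52\lambda P_{t,1-b}\big).$$
Let $\nu_\sigma$ be the law of
$$p=I+(T^2-1)vv^\top,\qquad v=T^{-1/2}\sum_{j=1}^T\xi_je_{j,\sigma_j},$$
where the $\xi_j$ are independent signs. All these points lie in the ball. Also $d(m_t^0,m_t^1)=\lambda/\sqrt2=R/10$, which is condition 1.

Fix $t$ and $\sigma$, and let $m=m_t^{\sigma_t}$. The map $W\mapsto m^{-1/2}Wm^{-1/2}$ identifies the tangent space at $m$ isometrically with the symmetric matrices under the Frobenius norm. It sends $\log_mX$ to $\log(m^{-1/2}Xm^{-1/2})$.

Put $e=\xi_te_{t,\sigma_t}$ and $e'=e_{t,1-\sigma_t}$. Write $v=T^{-1/2}e+\sqrt{1-1/T}\,v'$, so that $e,e',v'$ are orthonormal. First,
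$$\log(m^{-1/2}q_tm^{-1/2})=-3\lambda\,ee^\top-\tfrac52\lambda\,e'e'^\top .\tag{10}$$

Next, $m^{-1/2}pm^{-1/2}$ has eigenvalue $T^{5/2}$ on $e'$ and is the identity on the orthogonal complement of $e,e',v'$. In the basis $(e,v')$, its remaining block is
$$A=\begin{pmatrix}T^2&0\\0&1\end{pmatrix}+(T^2-1)zz^\top,\qquad z=\big(\sqrt T,\ \sqrt{1-1/T}\big)^\top .$$
We have $\det A=T^4$ and $T^{-3}A=ee^\top+O(T^{-1/2})$. So the larger eigenvalue of $A$ is $T^3(1+O(T^{-1/2}))$, with spectral projection $ee^\top+O(T^{-1/2})$. The determinant then shows that the smaller eigenvalue is $T(1+O(T^{-1/2}))$. Hence
$$\log(m^{-1/2}pm^{-1/2})=3\lambda\,ee^\top+\tfrac52\lambda\,e'e'^\top+\lambda\,v'v'^\top+O(\lambda/\sqrt T).\tag{11}$$
The error is supported on a plane, so the bound holds in Frobenius norm, uniformly in the signs.

Finally, $\|\mathbb E\,v'v'^\top\|_F=(T-1)^{-1/2}$. Adding (10) to the expectation of (11) leaves a matrix of norm $O(\lambda/\sqrt T)$. This is at most $R/40$ for large $T$, which is condition 2. ∎

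**Lemma 3.** *For every $\eta\in(0,1)$ there is $\epsilon>0$ such that, for every $T$, some Hadamard manifold with curvature in $[-1-\eta,-1+\eta]$ has an $(\epsilon,T)$-shattered ball of radius $2$.*

**Proof.** We first move one barycenter by a small change of metric, and then superpose many copies of this change.

*A three-dimensional model.* Work in the Poincaré ball $(\mathbb H^3,g)$ with coordinates $(x_0,x_1,x_2)$. Let $q=(0,\frac12,0)$ and $p^\pm=(0,0,\pm\frac12)$, and put
$$W(x)=\tfrac12d(x,q)^2+\tfrac14d(x,p^+)^2+\tfrac14d(x,p^-)^2 .$$
By symmetry, the minimizer of $W$ is $m=(0,\rho,0)$. We have $\rho>0$ because $-\nabla W(0)=\log_0q$. The midpoints of the geodesics $[m,p^\pm]$ are therefore $c^\pm=(0,\alpha,\pm\beta)$ with $\alpha,\beta>0$.

Fix $0<r<\min\{\alpha,\beta\}/3$ with $|c^\pm|+r<1$. Let $\omega\ge0$ be smooth, with $\omega(0)>0$ and $\omega=0$ on $[r^2,\infty)$. Define
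$$\chi(x)=x_0\sum_\pm\omega(|x-c^\pm|^2),\qquad g_\theta=e^{2\theta\chi}g .$$
For small $|\theta|$, the metric $g_\theta$ is complete and negatively curved. Let $W_\theta$ be the function $W$ computed with $g_\theta$, and let $m_\theta$ be its minimizer. By the implicit function theorem, $m_\theta$ is smooth in $\theta$. By reflection in $x_2$, it lies in the plane $x_2=0$.

The first variation of length gives $\partial_\theta d_\theta(x,p)|_{\theta=0}=\int_{[x,p]}\chi$. Take $x=(s,\rho,0)$ with $s$ small. The geodesic $[x,q]$ misses the support of $\chi$. Along $[x,p^\pm]$, the coordinate $x_0$ equals $sJ+O(s^2)$. Here $J$ is positive except at $p^\pm$, since it is the coordinate of a normal Jacobi field vanishing only there. It follows that $\partial_s\partial_\theta W_\theta>0$ at $s=\theta=0$.

Reflection in $x_0$ preserves $W$, so the $x_0$-direction is an eigenvector of the positive definite Hessian of $W$ at $m$. Thus the $x_0$-coordinate of $m_\theta$ has derivative $-\partial_s\partial_\theta W_\theta/\partial_s^2W\ne0$ at $\theta=0$. In particular, $m_\theta\ne m_{-\theta}$ for all small $\theta>0$.

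*The full manifold.* Take the Poincaré ball of dimension $1+T+2^T$ with $o=0$. Name its standard basis vectors $e_0$, $e_t$ for $t\in[T]$, and $b_\sigma$ for $\sigma\in\{0,1\}^T$. Give it the metric $e^{2\phi}g$, where
$$\phi(x)=\theta x_0\sum_{t,\sigma,\pm}(-1)^{\sigma_t}\,\omega\big(|x-\alpha e_t\mp\beta b_\sigma|^2\big).$$
The summands have disjoint supports and are congruent up to sign. So $|\phi|$, $\|\nabla\phi\|$ and $\|\nabla^2\phi\|_{\rm op}$ are $O(\theta)$, uniformly in $T$. For a $g$-orthonormal pair $X,Y$, the new sectional curvature is
$$e^{-2\phi}\big(-1-\nabla^2\phi(X,X)-\nabla^2\phi(Y,Y)+(X\phi)^2+(Y\phi)^2-\|\nabla\phi\|^2\big).$$
Fix $\theta>0$, independent of $T$, small enough that this lies in $[-1-\eta,-1+\eta]$, that $m_\theta\ne m_{-\theta}$, and that $e^{|\phi|}\le3/2$. The resulting manifold is Hadamard.

Put $q_t=e_t/2$, and let $\nu_\sigma$ be uniform on $\{\pm b_\sigma/2\}$. These points are within distance $\frac32\ln3<2$ of $o$. Let $m_t^j$, for $j\in\{0,1\}$, be the copy of $m_{(-1)^j\theta}$ in the plane spanned by $e_0$ and $e_t$.

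Consider the slice spanned by $e_0,e_t,b_\sigma$. Only the two summands indexed by $(t,\sigma)$ are nonzero near it, since every other center is at Euclidean distance at least $\min\{\alpha,\beta\}$ from it. The reflection fixing the slice is therefore an isometry near the slice, so the slice is totally geodesic. Its metric is the model metric $g_{(-1)^{\sigma_t}\theta}$.

Consequently $m_t^{\sigma_t}$ is the Fréchet mean of $\frac12\delta_{q_t}+\frac12\nu_\sigma$. It lies in $\bar B(o,2)$, and the vector in condition 2 is zero. Finally, $d(m_t^0,m_t^1)\ge\frac23d_{\mathbb H^3}(m_\theta,m_{-\theta})$, which is positive and independent of $T$. This gives condition 1. ∎

## Appendix E. Technical Lemma

**Lemma 4.** *Let $B$ be open and gsc-convex, let $(\Omega,\mu)$ be a $\sigma$-finite measure space, and let $\mathcal H_0$ be a separable real Hilbert space. Let $\Phi_\omega,\Psi_\omega:B\to\mathcal H_0$ be $C^1$ maps, measurable in $\omega$, such that $\sup_B\|\Phi_\omega'\|$ and $\sup_B\|\Psi_\omega'\|$ belong to $L^2(\mu)$. Suppose that $a,b>0$ and that, for all $x\in B$,*
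$$\int\|\Phi_\omega'(x)\|^2d\mu\le a^2,\qquad\int\|\Psi_\omega'(x)\|^2d\mu\le b^2 .$$
*Then $\int\Delta\langle\Phi_\omega,\Psi_\omega\rangle\,d\mu$ converges absolutely and has an $ab$-factorization.*

*Moreover, the sum of two kernels with $\Lambda_1$- and $\Lambda_2$-factorizations has a $(\Lambda_1+\Lambda_2)$-factorization.*

**Proof.** We have
$$\Delta\langle\Phi_\omega,\Psi_\omega\rangle(x,u)=\langle\Phi_\omega(x)-\Phi_\omega(o),\ \Psi_\omega(u)-\Psi_\omega(o)\rangle .$$
In $L^2(\mu;\mathcal H_0)$, define $\Phi(x)=b\,(\Phi_\omega(x)-\Phi_\omega(o))_\omega$ and $\Psi(u)=b^{-1}(\Psi_\omega(u)-\Psi_\omega(o))_\omega$. By the domination hypothesis, these maps are well defined and $C^1$. Their derivatives have norm at most $ab$ and $1$, and integrating along geodesics gives the Lipschitz bounds. Absolute convergence follows from Cauchy–Schwarz.

For the last statement, rescale the $i$-th pair of maps so that both are $\sqrt{\Lambda_i}$-Lipschitz. The two direct sums are then $\sqrt{\Lambda_1+\Lambda_2}$-Lipschitz. Rescaling once more makes the second map $1$-Lipschitz. ∎
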